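\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,mathrsfs,tikz}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\ctX}{\widetilde{\mathcal{X}}}
\newcommand{\sQ}{\mathscr{Q}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\btX}{\widetilde{\mathbf{X}}}
\newcommand{\bhU}{\widehat{\mathbf{U}}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bu}{\mathbf{u}}
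\newcommand{\dmax}{d_{\max}}

\title{A Short Proof of the Coding Theorem for\\
Arbitrarily Varying Remote Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit lossy compression of an arbitrarily varying remote source, in which
a jammer who knows an i.i.d.\ source sequence in advance controls the channel
through which the encoder and the decoder observe it. For finite alphabets and
bounded distortion, with the expected distortion maximized over typical source
sequences, Budkuley, Dey, Jaggi and Prabhakaran showed that private randomness
at the encoder is as good as shared randomness. They also placed the common
rate distortion function between a maximin and a minimax of a conditional
mutual information. We give a short, self-contained proof of this theorem.
Shuffling the positions with a short seed and reusing one fixed block code
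reduces the problem to memoryless jamming of unknown law, and removes the
shared randomness in the same step. Memoryless jamming is then handled by the
matching code of Li and Anantharam with a mixture decoder. The proof uses no
joint typicality, no Markov lemma and no elimination technique.
\end{abstract}

\section{Introduction}\label{sec:intro}

An arbitrarily varying remote source (AVRS)~\cite{bdp} is a source that
neither terminal sees directly; see Fig.~\ref{fig:setup}. An independent and
identically distributed (i.i.d.) sequence $\bX$ enters an arbitrarily varying
channel (AVC), together with a sequence $\bJ$ chosen by a jammer who knows
$\bX$ and the coding scheme. The encoder describes one channel output, $\bY$,
by a message $M$. The decoder combines $M$ with the other output, $\bZ$, to
estimate $\bX$. One asks for the least rate at which a given distortion can be
guaranteed, whatever the jammer does.

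\begin{figure}[!ht]
\centering
\begin{tikzpicture}[>=stealth,box/.style={draw,minimum height=8mm}]
\node (x) at (0,0) {$\bX$};
\node[box] (w) at (3,0) {$W_{Y,Z|X,J}$};
\node[box] (a) at (3,1.4) {Jammer};
\node[box] (e) at (6,0) {Encoder};
\node[box] (d) at (9,0) {Decoder};
\node (o) at (11,0) {$\btX$};
\draw[->] (x) -- (w);
\draw[->] (1,0) |- (a);
\draw[->] (a) -- node[right] {$\bJ$} (w);
\draw[->] (w) -- node[above] {$\bY$} (e);
\draw[->] (e) -- node[above] {$M$} (d);
\draw[->] (d) -- (o);
\draw[->] (w) -- (3,-1) -- node[above] {$\bZ$} (9,-1) -- (d);
\end{tikzpicture}
\caption{Compression of an AVRS.}
\label{fig:setup}
\end{figure}

The model contains remote source coding~\cite{dt} and coding with decoder side
information~\cite{wz}, and is related to Berger's source coding
game~\cite{berger}. Budkuley, Dey and Prabhakaran~\cite{bdp} bounded its rate
distortion function for \emph{randomized} codes, in which the two terminals
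share a secret random variable. Budkuley, Dey, Jaggi and
Prabhakaran~\cite{bdjp} proved that \emph{codes with a stochastic encoder}
attain the same rate as randomized codes and obey the same bounds. Their proof
builds a binned codebook for each type of $\bY$. It analyses these codebooks
for each typical source sequence, using covering, packing and conditional
typicality lemmas and a refined Markov lemma adapted from~\cite{bdp-it}. It
then removes the shared randomness by Ahlswede's elimination
technique~\cite{ahlswede78}. In a related universal Wyner--Ziv problem,
Watanabe and Kuzuoka~\cite{wk} proceed in three stages: a code for i.i.d.\
channels, a randomized code for permutation invariant channels, and
derandomization.

We prove the theorem of~\cite{bdjp} under its original assumptions, which
include finite alphabets and bounded distortion. There are two steps.
\begin{itemize}
\item We establish the two bounds when the jammer is \emph{memoryless} with an
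unknown law, the distortion is averaged over the source, and shared randomness
is free. All sequences are then i.i.d. The code consists of two maximizations
over a table of exponential random variables, and its analysis needs one
integral and Chebyshev's inequality.
\item We show that a single such code, of fixed length, yields long codes with
a stochastic encoder that withstand \emph{every} jammer on \emph{every}
typical source sequence. The encoder writes the positions in an array, permutes
and rotates the rows at random, and applies one realization of the short code
down the columns. Each block then looks almost i.i.d. Since expected
distortion is additive, the blocks need not be independent of one another, and
no concentration bound or union bound over jamming sequences is required.
\end{itemize}

The code in the first step is the finite form of the Wyner--Ziv code of Li and
Anantharam~\cite[Theorem~3]{la}, and Lemma~\ref{lem:match} is a case of their
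Poisson matching lemma; we include a direct proof. Reducing an unknown law to
finitely many candidates is a classical device for compound
channels~\cite{bbt}. Liu and Li~\cite{ll} have used Poisson matching under
channel uncertainty, and Padda and Touchette~\cite{pt} treat the related task
of prior-free channel simulation with side information by the method of types.
In the second step, permuting positions to tame an adversary is the idea of
Ahlswede's robustification technique~\cite{ahlswede86}. The closest precedent
known to us is the work of Smith~\cite{smith}, who combines almost $t$-wise
independent permutations with concatenated codes to correct adversarial
errors. Our comparison with independent sampling is in the manner of Diaconis
and Freedman~\cite{df}. The contribution here is the elementary reduction of
Section~\ref{sec:proof2} and the resulting proof. The reduction replaces both
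the analysis for individual source sequences and the elimination step
of~\cite{bdjp}. None of the results cited above is assumed.

Section~\ref{sec:setup} describes the model, and Section~\ref{sec:main} states
the theorems. The two steps occupy Sections~\ref{sec:proof1}
and~\ref{sec:proof2}, and Section~\ref{sec:conclusion} concludes.

\section{Notation and Problem Setup}\label{sec:setup}

\subsection{Notation and Preliminaries}
All alphabets are finite, logarithms are to base $2$, and bold letters stand
for sequences. We write $\cP(\cX)$ for the distributions on $\cX$ and
$\cP(\cJ|\cX)$ for the conditional distributions on $\cJ$ given $\cX$, and we
put $\sQ:=\cP(\cJ|\cX)$. The $n$-fold product of a distribution or channel $P$
is $P^n$. The empirical distributions of $\bx$ and of $(\bx,\bj)$ are $T_{\bx}$
and $T_{\bx,\bj}$, and
$\cT^n_{\delta}(P_X):=\{\bx:\|T_{\bx}-P_X\|_\infty\le\delta\}$.

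\subsection{The Problem Setup}
The source $\bX$ has law $P_X^n$. The jammer draws $\bJ$ from an arbitrary
conditional law $Q_{\bJ|\bX}$. Given $(\bX,\bJ)$, the pair $(\bY,\bZ)$ is
produced by the memoryless channel $W^n$, where $W=W_{Y,Z|X,J}$. A measure
$d:\cX\times\ctX\to[0,\dmax]$, with $\dmax<\infty$, is extended to sequences
by $d(\bx,\tilde{\bx})=\frac1n\sum_i d(x_i,\tilde x_i)$.

For $R\ge0$, an $(n,R)$ \emph{deterministic code} consists of an encoder
$\psi:\cY^n\to\{1,\dots,\lfloor2^{nR}\rfloor\}$ and a decoder $\phi$, which
outputs $\btX=\phi(\psi(\bY),\bZ)\in\ctX^n$. A \emph{randomized code} is a
random deterministic code $\Theta=(\Psi,\Phi)$, independent of
$(\bX,\bJ,\bY,\bZ)$. In a \emph{code with a stochastic encoder}, the message
is drawn from a distribution that depends on $\bY$, and the decoder is
deterministic.

As in~\cite{bdjp}, fix a sequence $\delta_0=\delta_0(n)$ with $\delta_0\to0$
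and $\sqrt n\,\delta_0\to\infty$. The \emph{maximum}, \emph{average} and
\emph{compound} distortions of a code are, respectively,
\begin{align}
D^{(n)}&:=\max_{\bx\in\cT^n_{\delta_0}(P_X)}\ \max_{Q_{\bJ|\bX}}\
 \bbE[d(\bx,\btX)\mid\bX=\bx],\label{eq:max}\\
D_a^{(n)}&:=\max_{Q_{\bJ|\bX}}\ \bbE[d(\bX,\btX)],\label{eq:avg}\\
D_c^{(n)}&:=\max_{Q_{\bJ|\bX}=Q^n,\ Q\in\sQ}\ \bbE[d(\bX,\btX)].\label{eq:comp}
\end{align}
The expectations include the randomness of the code. For a given class of
codes and a given criterion, $R$ is \emph{achievable} at distortion $D$ if, for
every $\epsilon>0$ and all sufficiently large $n$, some $(n,R)$ code in the
class has distortion at most $D+\epsilon$. The rate distortion function is the
infimum of the achievable rates. Under~\eqref{eq:max} we call it $R_r(D)$ for
randomized codes and $R_s(D)$ for codes with a stochastic encoder. For
randomized codes under~\eqref{eq:comp} we call it $R_c(D)$.

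\section{The Main Result}\label{sec:main}

Given $Q\in\sQ$, a finite set $\cU$ and $V\in\cP(\cU|\cY)$, let $(X,J,Y,Z,U)$
have law $P_XQWV$. A subscript $Q$ indicates the jamming law in use. Let $D_0$
and $D_1$ be the least values of $\max_Q\bbE_Q[d(X,\tilde X)]$ over estimators
$P_{\tilde X|Y,Z}$ and $P_{\tilde X|Z}$, respectively. For $D\ge D_0$, define
\begin{align}
R_U^*(D)&:=\min_{\substack{V,\zeta:\ \bbE_Q[d(X,\zeta(U,Z))]\le D\\
 \text{for all }Q\in\sQ}}\ \ \max_{Q\in\sQ}\ I_Q(U;Y|Z),\label{eq:RU}\\
R_L^*(D)&:=\sup_{Q\in\sQ}\ \
 \min_{V,\zeta:\ \bbE_Q[d(X,\zeta(U,Z))]\le D}\ I_Q(U;Y|Z),\label{eq:RL}
\end{align}
where $\zeta:\cU\times\cZ\to\ctX$. Replacing $U$ by the function
$\zeta(U,\cdot)$ preserves the distortion and cannot increase $I_Q(U;Y|Z)$. We
therefore take, from now on,
\[
\cU=\{\text{functions }u:\cZ\to\ctX\},\qquad \zeta(u,z)=u(z).
\]
This is a standard choice; see~\cite[Section~III-A]{wk}.

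An estimator $P_{\tilde X|Y,Z}$ is reproduced by drawing the values $U(z)$,
$z\in\cZ$, independently from $P_{\tilde X|Y,Z}(\cdot|Y,z)$. Hence the
constraint sets above are nonempty, and the minima exist by compactness. If
$D\ge D_1$, the same construction gives a feasible $U$ independent of $Y$, so
both expressions vanish. Thus~\eqref{eq:RU} and~\eqref{eq:RL} are the bounds
of~\cite{bdjp}, including the case $D>D_1$, which is defined separately there.
We write a supremum in~\eqref{eq:RL} because the bound will be proved for each
$Q$.

\begin{theorem}\label{thm:compound}
In the setup of Section~\ref{sec:setup}, for every $D\ge D_0$,
\[
R_L^*(D)\le R_c(D)\le R_U^*(D).
\]
\end{theorem}

The next statement is the main theorem of~\cite{bdjp}, with the additional
equality to $R_c(D)$.

\begin{theorem}\label{thm:main}
In the setup of Section~\ref{sec:setup}, for every $D\ge D_0$,
\[
R_s(D)=R_r(D)=R_c(D),
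\]
and consequently
\[
R_L^*(D)\le R_s(D)=R_r(D)\le R_U^*(D).
\]
\end{theorem}

\begin{remark}
The rate distortion functions of both classes of codes under the average
criterion~\eqref{eq:avg} also equal $R_c(D)$, since part~(a) of
Section~\ref{sec:proof2} places them between $R_c(D)$ and $R_s(D)$.
\end{remark}

\section{Proof of Theorem~\ref{thm:compound}}\label{sec:proof1}

\subsection{Achievability}
Let $V$ attain the minimum in~\eqref{eq:RU}. Fix $R>R_U^*(D)$, and choose
$\gamma>0$ such that $I_Q(U;Y|Z)<R-2\gamma$ for every $Q$.

We first choose the decoder's weights. Since $Z-Y-U$ is a Markov chain,
$I_Q(U;Y|Z)=\bbE_Q\log\frac{V(U|Y)}{P_{U|Z}(U|Z)}$. So for each $Q$, a
strictly positive $q\in\cP(\cU|\cZ)$ close enough to the corresponding
$P_{U|Z}$ satisfies
\begin{equation}\label{eq:q}
\bbE_Q\log\frac{V(U|Y)}{q(U|Z)}<R-2\gamma .
\end{equation}
For fixed $q$ the left side is affine in $Q$, so~\eqref{eq:q} holds on an open
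subset of the compact set $\sQ$. Hence there are strictly positive
$q_1,\dots,q_N$ such that every $Q$ satisfies~\eqref{eq:q} with at least one
of them. Let $B<\infty$ be the maximum of $|\log(V(u|y)/q_s(u|z))|$ over all
$s,u,y,z$ with $V(u|y)>0$, and put
\[
\bar q(\bu|\bz):=\frac1N\sum_{s=1}^N q_s^n(\bu|\bz).
\]
Neither $N$ nor $B$ depends on $n$ or on the jammer.

\medskip
\noindent\emph{Code Construction:} Let $L=\lfloor2^{nR}\rfloor$. The terminals
share a table of independent exponential random variables $\tau_{m,\bu}$ of
mean one, indexed by $m\in\{1,\dots,L\}$ and $\bu\in\cU^n$. Ties below are
broken in a fixed order.

\smallskip
\noindent\emph{Encoder operations:} On observing $\by$, find the pair
$(m,\bu)$ that maximizes $V^n(\bu|\by)/\tau_{m,\bu}$, and send its first
coordinate $M$.

\smallskip
\noindent\emph{Decoder operations:} On observing $\bz$ and $M$, find the
sequence $\bhU$ that maximizes $\bar q(\bu|\bz)/\tau_{M,\bu}$ over $\bu$, and
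output $\tilde X_i=\widehat U_i(z_i)$ for $i=1,\dots,n$.

\smallskip
\noindent\emph{Distortion analysis:} We show that $\bhU$ behaves almost like
the output of the channel $V^n$. Define
\[
\Delta(\bu,\by,\bz):=\min\Big\{1,\frac{V^n(\bu|\by)}{L\,\bar q(\bu|\bz)}\Big\}.
\]

\begin{lemma}[cf.~\cite{la}]\label{lem:match}
For all fixed $\by$, $\bz$ and $\bu$,
\[
\bbP(\bhU=\bu)\ge V^n(\bu|\by)\,\big(1-\Delta(\bu,\by,\bz)\big).
\]
\end{lemma}
\begin{IEEEproof}
Write $p=V^n(\cdot|\by)$ and $w=\bar q(\cdot|\bz)$. We may assume $p(\bu)>0$.
For each $m$, let $A_m$ be the event that
\[
\tau_{m',\bu'}>
\Big(\frac{p(\bu')}{p(\bu)}+\mathbf 1\{m'=m\}\frac{w(\bu')}{w(\bu)}\Big)
\tau_{m,\bu}
\qquad\text{for all }(m',\bu')\ne(m,\bu).
\]
On $A_m$ the encoder sends $m$ and the decoder selects $\bu$. In particular,
the events $A_m$ are disjoint. The coefficients in parentheses, summed over
$(m',\bu')\ne(m,\bu)$, total $c=L/p(\bu)+1/w(\bu)-2$. Conditioning on
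$\tau_{m,\bu}=t$ gives $\bbP(A_m)=\int_0^\infty e^{-t}e^{-ct}\,dt=1/(1+c)$.
Therefore
\[
\bbP(\bhU=\bu)\ge\frac{L}{1+c}\ge\frac{p(\bu)}{1+p(\bu)/(Lw(\bu))}.
\]
Finally, $1/(1+a)\ge1-\min\{1,a\}$ for $a\ge0$.
\end{IEEEproof}

Fix a memoryless jammer $Q^n$. For the analysis only, let $\bU$ be obtained by
passing $\bY$ through $V^n$, so that the tuples $(X_i,J_i,Y_i,Z_i,U_i)$ are
i.i.d.\ with law $P_XQWV$. The table is independent of $(\bX,\bY,\bZ)$.
Multiply the inequality of Lemma~\ref{lem:match} by
$\dmax-\frac1n\sum_i d(x_i,u_i(z_i))$, which lies in $[0,\dmax]$, sum over
$\bu$, and average over $(\bx,\by,\bz)$. This gives
\begin{equation}\label{eq:dist}
\bbE[d(\bX,\btX)]\le\bbE_Q[d(X,U(Z))]+\dmax\,\bbE[\Delta(\bU,\bY,\bZ)]
\le D+\dmax\,\bbE[\Delta(\bU,\bY,\bZ)].
\end{equation}
Choose $q_s$ satisfying~\eqref{eq:q} for this $Q$, and let
$\Lambda=\sum_{i=1}^n\log\frac{V(U_i|Y_i)}{q_s(U_i|Z_i)}$. This sum has mean
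below $n(R-2\gamma)$ and variance at most $nB^2$. Since $\bar q\ge q_s^n/N$
and $L\ge2^{nR-1}$, we have $\Delta\le\min\{1,2N\,2^{\Lambda-nR}\}$. By
Chebyshev's inequality,
\[
\bbE[\Delta(\bU,\bY,\bZ)]\le\bbP\big(\Lambda>n(R-\gamma)\big)+2N\,2^{-n\gamma}
\le\frac{B^2}{n\gamma^2}+2N\,2^{-n\gamma}.
\]
The right side does not depend on $Q$ and tends to zero. By~\eqref{eq:dist},
$R$ is achievable under~\eqref{eq:comp}. Hence $R_c(D)\le R_U^*(D)$.

\subsection{The proof of the lower bound}
This is the Wyner--Ziv converse argument, applied as in~\cite{bdp} to one
memoryless jammer. Fix $Q\in\sQ$, a rate $R$ achievable
under~\eqref{eq:comp}, and $\epsilon>0$. Take an $(n,R)$ randomized code
$\Theta=(\Psi,\Phi)$ with $D_c^{(n)}\le D+\epsilon$, let the jammer use $Q^n$,
and put $M=\Psi(\bY)$. Define $U_i\in\cU$ by
\[
U_i(z):=\text{the $i$th symbol of }
\Phi\big(M,(Z_1,\dots,Z_{i-1},z,Z_{i+1},\dots,Z_n)\big),
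\]
so that $\tilde X_i=U_i(Z_i)$. The variable $U_i$ is determined by $Y_i$ and by
$(\Theta,(Y_t,Z_t)_{t\ne i})$, and the latter is independent of
$(X_i,J_i,Y_i,Z_i)$. Hence $(X_i,J_i,Y_i,Z_i,U_i)$ has law $P_XQWV_i$ for some
$V_i\in\cP(\cU|\cY)$.

Let $K$ be an independent uniform index in $\{1,\dots,n\}$. Then
$(X,J,Y,Z,U):=(X_K,J_K,Y_K,Z_K,U_K)$ has law $P_XQWV$ with
$V=\frac1n\sum_iV_i$, and $\bbE_Q[d(X,U(Z))]\le D+\epsilon$. Moreover,
\begin{align*}
nR\ge I(M;\bY|\bZ,\Theta)&=nH(Y|Z)-H(\bY|M,\bZ,\Theta)\\
&\stackrel{(a)}{\ge}nH(Y|Z)-\sum_{i=1}^nH(Y_i|U_i,Z_i)\\
&=nH(Y|Z)-nH(Y|U,Z,K)\ \ge\ nI_Q(U;Y|Z),
\end{align*}
where $(a)$ holds because $(U_i,Z_i)$ is a function of $(M,\bZ,\Theta)$. Now
let $\epsilon\to0$ and take a limit point of the channels $V$ in the compact
set $\cP(\cU|\cY)$. By continuity, the limit has distortion at most $D$ and
$I_Q(U;Y|Z)\le R$. As $Q$ was arbitrary, $R_L^*(D)\le R_c(D)$.
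\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof2}

Part~(a) shows that $R_c(D)\le R_r(D)\le R_s(D)$, and part~(b) shows that
$R_s(D)\le R_c(D)$. The two bounds then follow from
Theorem~\ref{thm:compound}.

\medskip
\noindent\emph{Part (a):} A code with a stochastic encoder can be viewed as a
randomized code, by drawing the message for each $\by$ in advance. Hence
$R_r(D)\le R_s(D)$, and the same holds under~\eqref{eq:avg}. Next, Chebyshev's
inequality gives
\[
\bbP\big(\bX\notin\cT^n_{\delta_0}(P_X)\big)
\le\sum_{x}\frac{P_X(x)}{n\delta_0^2}=\frac1{n\delta_0^2}\to0 .
\]
So every code satisfies
$D_c^{(n)}\le D_a^{(n)}\le D^{(n)}+\dmax/(n\delta_0^2)$, and
$R_c(D)\le R_r(D)$.

\medskip
\noindent\emph{Part (b):} Let $R$ be achievable under~\eqref{eq:comp}, and let
$R'>R$ and $\epsilon>0$. Fix \emph{one} length $k$ and \emph{one} $(k,R)$
randomized code $\Theta$ with $D_c^{(k)}\le D+\epsilon$. Both stay fixed as
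$n\to\infty$. For $\mathbf a\in(\cX\times\cJ)^k$, let
$g(\mathbf a)\in[0,\dmax]$ be the expected distortion of this code when the
source and jamming inputs are $\mathbf a$. For $P\in\cP(\cX\times\cJ)$, let
$G(P)=\sum_{\mathbf a}P^k(\mathbf a)g(\mathbf a)$. Our choice of $\Theta$ says
that
\begin{equation}\label{eq:G}
G(P_XQ)\le D+\epsilon\qquad\text{for all }Q\in\sQ .
\end{equation}

\noindent\emph{Code Construction:} For $n\ge k^2$, put
$r=k\lfloor\sqrt n\rfloor$ and $\ell=\lfloor n/r\rfloor$. Write the first
$r\ell$ positions in an array with $r$ rows and $\ell$ columns. Fewer than $r$
positions are left over.
\begin{itemize}
\item The encoder privately draws, independently, a realization $(\psi,\phi)$
of $\Theta$, a uniform cyclic shift for each row, and a uniform permutation of
the rows. It rearranges the array accordingly and cuts every column into blocks
of $k$ consecutive cells.
\item It applies $\psi$ to the symbols of $\bY$ in each block. It sends the
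results, together with $(\psi,\phi)$, the shifts and the permutation.
\item The decoder applies $\phi$ to each block, with the corresponding symbols
of $\bZ$, and returns the outputs to their original positions. It writes a
fixed symbol in the leftover positions.
\end{itemize}
The decoder is deterministic. The number $C$ of $(k,R)$ deterministic codes
does not depend on $n$, so the number of messages is at most
\[
C\,r!\,\ell^r\,2^{nR}\le C\,n^r\,2^{nR}=2^{nR+O(\sqrt n\log n)}\le 2^{nR'}
\]
for all large $n$.

\smallskip
\noindent\emph{Maximum distortion analysis:} A randomized jammer only averages
over $\bj$, so it suffices to fix $\bx\in\cT^n_{\delta_0}(P_X)$ and
$\bj\in\cJ^n$. Consider any one block, and let $S_1,\dots,S_k$ be the original
positions of its cells. By construction, $(S_1,\dots,S_k)$ is uniform over the
$k$-tuples of array positions that lie in distinct rows. These positions are
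distinct and independent of $\Theta$, and the channel is memoryless. Hence the
expected distortion of the block is
\[
\bar g:=\bbE\big[g\big((x_{S_t},j_{S_t})_{t=1}^k\big)\big].
\]

For comparison, draw $S'_1,\dots,S'_k$ independently and uniformly from
$\{1,\dots,n\}$. The pairs $(x_{S'_t},j_{S'_t})$ are then i.i.d.\ with law
$T_{\bx,\bj}$. Let $F$ be the event that all the $S'_t$ lie in the array, in
distinct rows. Given $F$, they have the same law as $S_1,\dots,S_k$. One
sample misses the array with probability less than $r/n$, and two samples
share a row with probability $r(\ell/n)^2\le1/r$. Therefore
\begin{equation}\label{eq:birthday}
G(T_{\bx,\bj})\ge\bbP(F)\,\bar g
\ge\bar g-\dmax\Big(\frac{kr}{n}+\frac{k^2}{r}\Big).
\end{equation}
Write $T_{\bx,\bj}=T_{\bx}Q$ with $Q\in\sQ$. Then
$\|T_{\bx,\bj}-P_XQ\|_1=\|T_{\bx}-P_X\|_1\le|\cX|\delta_0$. Replacing the $k$
factors of $T_{\bx,\bj}^k$ by $P_XQ$ one at a time, and using~\eqref{eq:G}, we
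get
\begin{equation}\label{eq:type}
G(T_{\bx,\bj})\le G(P_XQ)+\dmax\,k|\cX|\delta_0
\le D+\epsilon+\dmax\,k|\cX|\delta_0 .
\end{equation}
Combining~\eqref{eq:birthday} and~\eqref{eq:type}, averaging over the blocks,
and charging $\dmax$ to each leftover position gives
\[
D^{(n)}\le D+\epsilon+
\dmax\Big(\frac{(k+1)r}{n}+\frac{k^2}{r}+k|\cX|\delta_0\Big).
\]
The last term tends to zero, so $D^{(n)}\le D+2\epsilon$ for all large $n$.
Thus every $R'>R$ is achievable with a stochastic encoder
under~\eqref{eq:max}, and $R_s(D)\le R_c(D)$.
\hfill$\blacksquare$

\begin{remark}
The elimination argument in~\cite{bdjp} starts from a code that is already
good for every typical $\bx$ and every $\bj$. Part~(b) needs
only~\eqref{eq:G}, which is why Section~\ref{sec:proof1} could work entirely
with i.i.d.\ sequences. The price is an overhead of $O(\sqrt n\log n)$ bits in
place of the $O(\log n)$ bits in~\cite{bdjp}. This does not affect the rate.
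\end{remark}

\section{Conclusion}\label{sec:conclusion}
We reproved that, for an AVRS with finite alphabets and bounded distortion,
codes with a stochastic encoder and randomized codes have the same rate
distortion function, and that it lies between $R_L^*(D)$ and $R_U^*(D)$. The
proof identifies this function with the one for a memoryless jammer of unknown
law. We have not narrowed the gap between the two bounds, but
Theorem~\ref{thm:main} shows that any attempt to do so need only consider
i.i.d.\ jamming.

\begin{thebibliography}{99}

\bibitem{bdp}
A.~J. Budkuley, B.~K. Dey, and V.~M. Prabhakaran, ``Coding for arbitrarily
varying remote sources,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2017.
Full version: arXiv:1704.07693.

\bibitem{dt}
R.~Dobrushin and B.~Tsybakov, ``Information transmission with additional
noise,'' \emph{IRE Trans. Inf. Theory}, vol.~8, no.~5, 1962.

\bibitem{wz}
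A.~D. Wyner and J.~Ziv, ``The rate-distortion function for source coding with
side information at the decoder,'' \emph{IEEE Trans. Inf. Theory}, vol.~22,
no.~1, 1976.

\bibitem{berger}
T.~Berger, ``The source coding game,'' \emph{IEEE Trans. Inf. Theory},
vol.~17, no.~1, 1971.

\bibitem{bdjp}
A.~J. Budkuley, B.~K. Dey, S.~Jaggi, and V.~M. Prabhakaran, ``Arbitrarily
varying remote sources,'' arXiv:1809.04464, 2018.

\bibitem{bdp-it}
A.~J. Budkuley, B.~K. Dey, and V.~M. Prabhakaran, ``Communication in the
presence of a state-aware adversary,'' \emph{IEEE Trans. Inf. Theory},
vol.~63, no.~11, 2017.

\bibitem{ahlswede78}
R.~Ahlswede, ``Elimination of correlation in random codes for arbitrarily
varying channels,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol.~44, 1978.

\bibitem{wk}
S.~Watanabe and S.~Kuzuoka, ``Universal Wyner--Ziv coding for distortion
constrained general side information,'' \emph{IEEE Trans. Inf. Theory},
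vol.~60, no.~12, 2014. Numbering follows arXiv:1302.0050.

\bibitem{la}
C.~T. Li and V.~Anantharam, ``A unified framework for one-shot achievability
via the Poisson matching lemma,'' \emph{IEEE Trans. Inf. Theory}, vol.~67,
no.~5, 2021. Numbering follows arXiv:1812.03616.

\bibitem{bbt}
D.~Blackwell, L.~Breiman, and A.~J. Thomasian, ``The capacity of a class of
channels,'' \emph{Ann. Math. Statist.}, vol.~30, no.~4, 1959.

\bibitem{ll}
Y.~Liu and C.~T. Li, ``One-shot information hiding and compound wiretap
channels,'' arXiv:2609.22439, 2026.

\bibitem{pt}
G.~Padda and D.~Touchette, ``Round-preserving asymptotic compression of
prior-free interactive protocols,'' arXiv:2507.13464, 2025.

\bibitem{ahlswede86}
R.~Ahlswede, ``Arbitrarily varying channels with states sequence known to the
sender,'' \emph{IEEE Trans. Inf. Theory}, vol.~32, no.~5, 1986.

\bibitem{smith}
A.~Smith, ``Scrambling adversarial errors using few random bits, optimal
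information reconciliation, and better private codes,'' in \emph{Proc.
ACM--SIAM Symp. Discrete Algorithms}, 2007.

\bibitem{df}
P.~Diaconis and D.~Freedman, ``Finite exchangeable sequences,'' \emph{Ann.
Probab.}, vol.~8, no.~4, 1980.

\end{thebibliography}
\end{document}
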